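# A SHORT PROOF OF CERTIFIED SHORTCUT UNLEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Segmenters trained on coarse masks can come to depend on artefacts near a lesion. Anonymous (2027) proves that $(\varepsilon,\delta)$-certified unlearning brings the spurious mutual information of such a model within $\mathcal O(\varepsilon)+\mathcal O(\delta\log(1/\delta))$ of a fine-mask reference. We give a simpler, self-contained proof. The spurious information is a signed sum of four values of the function $x\log(e/x)$, each taken at the probability of an event. This function is increasing and concave on $[0,1]$, so one chain of three inequalities carries the certificate through all four terms. The argument gives explicit constants for both the per-pixel and the global guarantee. It treats any number of classes directly, and it removes the non-degeneracy condition and the threshold on mask resolution.

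## 1 INTRODUCTION

A bounding box around a pneumothorax often contains a chest tube, and a box around a skin lesion may contain ink marks. Models trained on such annotations can use the artefact as a *shortcut* to the diagnosis. Saab et al. (2022) measure this dependence by a conditional mutual information and study how finer masks reduce it. Anonymous (2027), which we call the *source paper*, treats mask refinement as machine unlearning. Its main result, Theorem 3.3 with the global form in Corollary 3.5, says that a certified operator leaves nearly the same spurious information as training on fine masks.

The difficulty is that $-x\log x$ has unbounded slope at zero. Standard continuity bounds for entropy therefore give $\varepsilon\log(1/\varepsilon)$ where the theorem requires $\varepsilon$. The source paper obtains the better rate by splitting two posterior probabilities into multiplicative and additive perturbations and estimating the six resulting differences. To our knowledge, this is the only earlier proof. We show that the splitting can be avoided.

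**Our Contributions.**

- **A proof from one inequality.** We replace $-x\log x$ by the increasing function $x\log(e/x)$, which leaves mutual information unchanged, and apply it to both sides of the certificate. The proof uses only elementary probability and concavity.
- **Explicit bounds under fewer hypotheses.** The per-pixel error is at most $8\varepsilon+(8/\beta)\,\delta\log(e/\delta)$, where $\beta$ is the probability that the reference predicts the class. The global error on an $H\times W$ image is at most $4HW(\varepsilon+\delta\log(e/\delta))$.

## 2 THEORETICAL FORMULATION

The setting and definitions are those of the source paper. Logarithms are natural, $\varepsilon\ge0$ and $\delta\in[0,1]$. Both $x\log x$ and $x\log(e/x)$ are read as $0$ at $x=0$.

### 2.1 Preliminaries

**Masks and Artefacts.** A random image $X$ comes with a pathology mask $Y$ and an artefact mask $S$, both in $\{0,\dots,K\}^{H\times W}$, where $0$ denotes background. The annotation $Y^{(r)}$ is a dilation of $Y$ that tightens as $r$ grows. We use a single property of the data model, *disjoint support*:
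$$Y_{ij}>0\implies S_{ij}=0.$$

**Machine Unlearning.** Let $\mathcal A$ be a learning algorithm, $D$ a dataset and $D_f\subset D$ a forget set. An operator $\mathcal U$ is *$(\varepsilon,\delta)$-certified* if, for each fixed dataset and each measurable set $\mathcal T$ of models,
$$\mathbb P(\mathcal U(\mathcal A(D))\in\mathcal T)\le e^\varepsilon\,\mathbb P(\mathcal A(D\setminus D_f)\in\mathcal T)+\delta, \tag{1}$$
and the same holds with the two models exchanged. The internal randomness of $\mathcal A$ and $\mathcal U$ is independent of the data.

For $r_1<r_2$, the forget set consists of the foreground pixels lost in passing from $Y^{(r_1)}$ to $Y^{(r_2)}$. We write $\hat Y=\mathcal U[Y^{(r_1)}]$ for the output of the unlearned model on $X$. As in the source paper, the reference $Y^{(r_2)}$ is identified with the output of the retrained model $\mathcal A(D\setminus D_f)$ on $X$.

### 2.2 Certification at the Pixel Level

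The source theorem is stated under the following hypothesis.

**Definition 2.1** (Conditional certification)**.** The operator $\mathcal U$ is *conditionally $(\varepsilon,\delta)$-certified* if, for every pixel $(i,j)$, class $k$ and event $E\in\sigma(Y,S)$ of positive probability,
$$\mathbb P(\hat Y_{ij}=k\mid E)\le e^\varepsilon\,\mathbb P(Y^{(r_2)}_{ij}=k\mid E)+\delta, \tag{2}$$
and the same holds with $\hat Y$ and $Y^{(r_2)}$ exchanged.

Every certified operator is conditionally certified. This is Lemma D.3 of the source paper, and Appendix B.2 gives the short averaging argument for completeness.

## 3 FROM CERTIFICATES TO SPURIOUS INFORMATION

### 3.1 The Shortcut Objective

For a random mask $Z$, write
$$I_{ijk}(Z):=I(S_{ij};Y_{ij}\mid Z_{ij}=k)$$
for the mutual information between artefact and pathology on the event that $Z$ predicts class $k$ at pixel $(i,j)$.

**Definition 3.1** (Global spurious mutual information; Anonymous, 2027)**.** With terms of probability zero omitted,
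$$\mathcal S_{\rm global}(Z):=\max_{1\le k\le K}\ \sum_{i,j}\mathbb P(Z_{ij}=k)\,I_{ijk}(Z).$$

### 3.2 Certified Shortcut Reduction

Theorem 3.3 of the source paper states that a conditionally certified operator satisfies
$$\big|I_{ijk}(\hat Y)-I_{ijk}(Y^{(r_2)})\big|\le 2\varepsilon\,I_{ijk}(Y^{(r_2)})+\mathcal O(\varepsilon)+\mathcal O(\delta\log(1/\delta)). \tag{3}$$
It assumes a resolution threshold $r_1\ge r_0$, a sufficiently small $\delta$, and the non-degeneracy condition
$$\rho:=\mathbb P(S_{ij}=1\mid Y_{ij}=0,\,Y^{(r_2)}_{ij}=1)<1.$$
Its constants depend on $(1-\rho)^{-1}$ and on a lower bound $C_0>0$ for $\mathbb P(Y^{(r_2)}_{ij}=k)$. Its smallness condition includes $\delta\le C_0/2$. We prove the following stronger statement in Appendix B.3.

**Theorem 3.2** (Explicit pixel-level bound)**.** *Assume disjoint support, and let $\mathcal U$ be conditionally $(\varepsilon,\delta)$-certified. Fix a pixel $(i,j)$ and a class $k>0$ with $\beta:=\mathbb P(Y^{(r_2)}_{ij}=k)>\delta$. Then $\mathbb P(\hat Y_{ij}=k)>0$ and*
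$$\big|I_{ijk}(\hat Y)-I_{ijk}(Y^{(r_2)})\big|\le 8\varepsilon+\frac8\beta\,\delta\log\frac e\delta. \tag{4}$$

*Remark 3.3* (Recovering the original statement). The hypotheses of (3) give $\beta\ge C_0>\delta$. Moreover, $\delta\log(e/\delta)\le2\delta\log(1/\delta)$ for $\delta\le1/e$, and the first term on the right of (3) is nonnegative. Hence (4) implies (3), with constants that depend only on $C_0$. In particular, they are uniform in $r_2$, $\rho$ and $K$.

### 3.3 Main Result: An Explicit Global Guarantee

**Theorem 3.4** (Explicit global bound)**.** *Assume disjoint support, and let $\mathcal U$ be conditionally $(\varepsilon,\delta)$-certified. Then*
$$\big|\mathcal S_{\rm global}(\hat Y)-\mathcal S_{\rm global}(Y^{(r_2)})\big|\le 4HW\Big(\varepsilon+\delta\log\frac e\delta\Big). \tag{5}$$

This gives the $\mathcal O(\varepsilon)+\mathcal O(\delta\log(1/\delta))$ bound of the source paper's Corollary 3.5, with no lower bound on prediction mass (proof in Appendix B.4). Both theorems follow from Lemma B.1, applied to conditional probabilities for (4) and to joint probabilities for (5). Appendix A compares the argument with the original proof.

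## 4 RELATED WORK

**Shortcut unlearning.** The formulation, the global objective and the rate in (3) are due to Anonymous (2027), who builds on Saab et al. (2022). For a probability measure and $K=1$, our identity (9) reduces to the source paper's closed form $\mathcal J$. That paper also uses scaling and subadditivity of $-x\log x$, in separate estimates. **We replace its perturbation analysis by one inequality that covers every term.**

**Continuity of entropy.** Bounds on entropy differences in terms of total variation go back at least to Fannes (1973). The function $g(x)=x\log(e/x)$ is not new in this context. Naudts (2004, Eqs. (38)–(39) and Appendix B) bounds the entropy difference of $p$ and $q$ by $\sum_t g(|p_t-q_t|)$, and uses that $g$ is increasing and concave. These bounds see only additive errors, so a relative error $\varepsilon$ can cost $\varepsilon\log(1/\varepsilon)$. **We apply $g$ to the certificate itself, which keeps the dependence on $\varepsilon$ linear.**

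**Indistinguishability and information.** Kasiviswanathan & Smith (2014, Lemmas 3.3 and 3.4 of the arXiv version) describe how $(\varepsilon,\delta)$-indistinguishability behaves under averaging and conditioning. Our averaging and normalisation steps are routine calculations of this kind. Cuff & Yu (2016) relate differential privacy to the mutual information between a record and a mechanism's output, using continuity of entropy in one direction. None of these results is needed as an input to our proofs.

## 5 LIMITATIONS

Like the original result, our bounds are relative to the reference and do not show that the reference is free of shortcuts. They take the certificate as a hypothesis. If an algorithm is certified against a different reference, such as a retrained model with added noise, the bounds hold relative to that reference. We have not optimised the constants $4$ and $8$.

## 6 CONCLUSION

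Spurious mutual information is a signed sum of values of one bounded, increasing, concave function, and this function preserves the inequalities that define certified unlearning. These two facts prove the per-pixel and global guarantees, with explicit constants and fewer assumptions.

## AI USE STATEMENT

The proofs and text were produced by an AI system. They have not been checked in a proof assistant.

## A FURTHER DISCUSSION OF THE THEORY

The proofs in Appendix B do not depend on this section.

**Where the proof is simpler.** The original proof reduces to $K=1$ and writes the information as
$$\mathcal J(\alpha,m)=\varphi(\alpha)-\varphi(\alpha-m)+\varphi(1-m),\qquad \varphi(x)=-x\log x,$$
where $\alpha$ and $m$ are the posterior probabilities of background and artefact. It decomposes the perturbation of each into a factor and a shift. It then bounds six differences of $\varphi$ using a scaling estimate, a shift estimate and the mean value theorem. Smallness conditions and the threshold $r_0$ keep the arguments in range. Two changes remove this work.

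1. The quantity $\alpha-m$ is the posterior probability of the event $\{S_{ij}=0,Y_{ij}=0\}$, so the certificate controls it directly. Recovering it by subtraction inflates its relative error by $(1-\rho)^{-1}$, which is why the original proof needs non-degeneracy.
2. Unlike $\varphi$, the function $\varphi(x)+x$ is increasing on all of $[0,1]$, so it can be applied to both sides of an inequality. This handles the factor and the shift together. The added linear terms cancel in mutual information.

**Occluding artefacts.** Disjoint support is used only to reduce the $(K+2)^2$ terms of (8) to the four terms of (9). Without it, the same proof gives (4) and (5) with their right-hand sides multiplied by $(K+2)^2/4$. Stability around the reference therefore also holds for artefacts that cover the lesion, which the source paper excludes.

**Both error terms are needed.** In the generality of Theorem 3.2, neither order can be improved. Take one pixel with $K=1$ and $S=1-Y$, and let $H_b$ denote binary entropy.

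- Let $\mathbb P(Y=1)=\beta\in(0,1)$ and let the reference equal $Y$. Let $\hat Y=1$ surely when $Y=1$, and with probability $\delta$ when $Y=0$. Then (2) holds in both directions with $\varepsilon=0$. As $\delta\to0$, the information gap is
$$H_b\Big(\frac{\delta(1-\beta)}{\beta+\delta(1-\beta)}\Big)\sim\frac{1-\beta}{\beta}\,\delta\log\frac1\delta.$$
- Let $\mathbb P(Y=1)=1/3$ and let the reference always predict $1$. Let $\hat Y=1$ surely when $Y=0$, and with probability $e^{-\varepsilon}$ when $Y=1$. Then (2) holds in both directions with $\delta=0$. As $\varepsilon\to0$, the gap is
$$H_b\Big(\frac13\Big)-H_b\Big(\frac1{1+2e^\varepsilon}\Big)\sim\frac{2\log2}{9}\,\varepsilon.$$

## B PROOFS

### B.1 Preliminaries

Let $g(x):=x\log(e/x)$ on $[0,1]$ and $g(x):=1$ for $x>1$. Its derivative $\max\{\log(1/x),0\}$ is nonnegative and nonincreasing. Thus $g$ is nondecreasing and concave, with $g(0)=0$ and $g\le1$. It follows that, for $x,x'\ge0$ and $c\in[0,1]$,
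$$c\,g(x)\le g(cx),\qquad g(x+x')\le g(x)+g(x'). \tag{6}$$

For a measure $p$ on $\Omega:=\{0,\dots,K\}^2$, write $|p|$ for its total mass and $p(s,\cdot)$, $p(\cdot,y)$ for its marginals. Let $F(p)$ be $|p|$ times the mutual information between the two coordinates under $p/|p|$, with $F(0):=0$.

**Lemma B.1.** *Let $p,q$ be measures on $\Omega$ of mass at most $1$ that vanish on $\{(s,y):s>0,\ y>0\}$. Suppose that, for some $\varepsilon,\delta\ge0$,*
$$|p(T)-q(T)|\le\varepsilon\max\{p(T),q(T)\}+\delta\qquad\text{for all }T\subseteq\Omega. \tag{7}$$
*Then $|F(p)-F(q)|\le4(\varepsilon+g(\delta))$.*

*Proof.* By the definition of mutual information,
$$\begin{aligned}F(p)&=\sum_{p(s,y)>0}p(s,y)\log\frac{p(s,y)\,|p|}{p(s,\cdot)\,p(\cdot,y)}\\&=\sum_s g(p(s,\cdot))+\sum_y g(p(\cdot,y))-\sum_{s,y}g(p(s,y))-g(|p|),\end{aligned} \tag{8}$$
since the linear parts of $g(x)=x-x\log x$ contribute $|p|+|p|-|p|-|p|=0$. The support condition gives $p(s,\cdot)=p(s,0)$ for $s>0$ and $p(\cdot,y)=p(0,y)$ for $y>0$. Cancelling these terms leaves
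$$F(p)=g(p(0,\cdot))+g(p(\cdot,0))-g(p(0,0))-g(|p|), \tag{9}$$
and likewise for $q$.

Each of the four terms is $\pm g(p(T))$ for a fixed set $T$. It therefore suffices to show that $|g(p(T))-g(q(T))|\le\varepsilon+g(\delta)$ for every $T$. As $0\le g\le1$, we may assume $\varepsilon\le1$. Let $x\ge x'$ be the two numbers $p(T)$ and $q(T)$. Then (7) reads $(1-\varepsilon)x\le x'+\delta$, so (6) and monotonicity give
$$(1-\varepsilon)\,g(x)\le g\big((1-\varepsilon)x\big)\le g(x'+\delta)\le g(x')+g(\delta).$$
Hence $0\le g(x)-g(x')\le\varepsilon g(x)+g(\delta)\le\varepsilon+g(\delta)$. $\square$

### B.2 From the Certificate to the Lemma

**(1) implies (2).** Let $V$ collect all the data, including $(X,Y,S)$. Given $V$, the datasets and the image are fixed, and the randomness of the algorithms keeps its law. Applying (1) to $\mathcal T=\{h:h(X)_{ij}=k\}$ gives
$$\mathbb P(\hat Y_{ij}=k\mid V)\le e^\varepsilon\,\mathbb P(Y^{(r_2)}_{ij}=k\mid V)+\delta\quad\text{almost surely}.$$
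Since $E\in\sigma(V)$, taking expectations given $E$ yields (2). The reverse direction is identical.

**(2) implies (7).** Fix $i,j,k$, and for $T\subseteq\Omega$ put
$$p(T):=\mathbb P\big((S_{ij},Y_{ij})\in T,\ \hat Y_{ij}=k\big),\qquad q(T):=\mathbb P\big((S_{ij},Y_{ij})\in T,\ Y^{(r_2)}_{ij}=k\big). \tag{10}$$
By disjoint support, both measures vanish on $\{s>0,\,y>0\}$. Take $E=\{(S_{ij},Y_{ij})\in T\}$ in (2) and multiply by $\mathbb P(E)$. This gives $p(T)\le e^\varepsilon q(T)+\delta$, which also holds trivially when $\mathbb P(E)=0$. Therefore
$$(1-\varepsilon)\,p(T)\le e^{-\varepsilon}p(T)\le q(T)+\delta.$$
The same holds with $p$ and $q$ exchanged, which proves (7).

### B.3 Proof for Theorem 3.2

*Proof.* Take $p,q$ from (10). Then $|q|=\beta$, and (2) on the sure event gives $|p|\ge e^{-\varepsilon}(\beta-\delta)>0$. Put $P:=p/|p|$ and $Q:=q/|q|$, so that the left side of (4) is $|F(P)-F(Q)|$.

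This quantity and (7) are symmetric in $p$ and $q$. Exchanging their names if necessary, assume that $p$ has the larger mass, so that $|p|\ge|q|$ and $|p|\ge\beta$. Using (7) at $T$ and at $\Omega$,
$$\begin{aligned}|P(T)-Q(T)|&=\frac{\big|\,p(T)-q(T)-Q(T)\,(|p|-|q|)\,\big|}{|p|}\\&\le\frac{\varepsilon\max\{p(T),q(T)\}+\delta+Q(T)\,(\varepsilon|p|+\delta)}{|p|}\\&\le2\varepsilon\max\{P(T),Q(T)\}+\frac{2\delta}{\beta}.\end{aligned}$$
Lemma B.1 with parameters $(2\varepsilon,2\delta/\beta)$, followed by (6) with $c=\beta/2$, now gives
$$|F(P)-F(Q)|\le8\varepsilon+4g(2\delta/\beta)\le8\varepsilon+\frac8\beta\,g(\delta).\qquad\square$$

### B.4 Proof for Theorem 3.4

*Proof.* For the measures in (10), $F(p)$ and $F(q)$ are the summands indexed by $(i,j,k)$ in $\mathcal S_{\rm global}(\hat Y)$ and $\mathcal S_{\rm global}(Y^{(r_2)})$. By Lemma B.1, they differ by at most $4(\varepsilon+g(\delta))$. For each $k$, the two sums over pixels thus differ by at most $4HW(\varepsilon+g(\delta))$, and so do their maxima over $k$. $\square$
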